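\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\title{KnotFlow: The Exact Price of Few Interventions in\\ Constrained Optimal Control of Flow Matching Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many interventions are needed to steer a flow matching model near-optimally under a quadratic control cost and hard terminal constraints. For an $N$-step Euler sampler, KnotFlow optimizes only the states at $H$ knots and the final sample, and connects them by flow maps. Suppose the denoisers are continuous and monotone, as they are for the exact model of every data distribution with finite mean. We prove that, in every dimension, the reduced problem reproduces the least control energy of every sample within an explicit factor $\rho_H$, where
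\[
\big((N-1)/H\big)^{2/H}\le\rho_H\le(\sqrt2N)^{2/H}.
\]
With $O(\varepsilon^{-1}\log N)$ knots, a global solution of the reduced problem, which may be nonconvex, is therefore $(1+\varepsilon)$-optimal for every constraint and every nonpositive reward. The factor $\rho_H$ is optimal. On exact models, no knots and weights fixed in advance improve it. Over models with monotone denoisers, neither does any deterministic algorithm that queries the flow map at only $H$ intermediate noise levels. By contrast, terminal-rollout receding-horizon control with a window of $H\le N/4$ steps can lose a factor of order $N^2/H$ on Gaussian data. We also show that, for nonpositive rewards, the reduction preserves the optimization landscape up to the factor $\rho_H$, and we prove a continuous-time version for bounded or Gaussian data with early stopping.
\end{abstract}

\section{Introduction}

Flow matching models turn Gaussian noise into data by integrating a learned velocity field \citep{lipman,albergo}. Applications often need a sample that scores well and also meets hard requirements, preferably without retraining. A growing line of work \citep{flowgrad,ocflow,hardflow,webber,fmrg,conic} treats this as optimal control of the pretrained field $b_t$. Given a reward $r$, constraints $h$, a weight $\lambda>0$ and an initial noise $x_0\in\R^d$, one solves
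\begin{equation}\tag{P-C}\label{pc}
\min_u\ \int_0^1\frac{\|u_t\|^2}{2\lambda}\,dt-r(x_1)
\quad\text{s.t.}\quad \dot x_t=b_t(x_t)+u_t,\quad h(x_1)\le0 .
\end{equation}

After discretization into $N$ steps, each evaluation of this objective takes $N$ network calls. ConicFlow \citep{conic} lowers the cost by optimizing a window of $H$ consecutive states and crossing the rest of the trajectory with a flow map. Its horizon error bound has the form $C(N-H)/N$, and it requires an affine flow, a concave reward and convex constraints. It thus excludes multimodal data, and the factor $(N-H)/N$ is close to one for the short windows that motivate the method. The near-optimality guarantee for greedy flow-map guidance \citep{fmrg} concerns small $\lambda$. The question behind both methods remains: \emph{with $H$ flow-map calls per evaluation, how close can one get to the full-horizon optimum when the data are arbitrary and the required deviation is large?} Appendix~\ref{app:related} reviews earlier work.

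We answer this question exactly. Once the state is divided by its noise level, an exact sampler never brings two trajectories closer together. Any intervention can therefore be replaced by an earlier one that is no larger. As a result, what matters about a control schedule is its cumulative budget. In the full problem this budget grows by a factor of order $N^2$, and a staircase with $H$ steps can follow it within a factor of about $N^{2/H}$. We make four contributions.

\begin{enumerate}
\item[(i)] \textbf{Comparison of schedules.} For monotone denoisers, one backward sweep converts any controlled path into a path for any schedule with a larger cumulative budget. It keeps the final sample and does not increase the cost (Lemma~\ref{lem:sweep}).
\item[(ii)] \textbf{Logarithmically many knots suffice.} Under the same assumption, $H$ knots approximate the control energy within the factor $\rho_H$, with no convexity, smoothness or Slater condition on $r$ and $h$ (Theorem~\ref{thm:upper}).
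\item[(iii)] \textbf{Matching lower bounds.} We find the worst-case ratio of every schedule on exact models (Theorem~\ref{thm:exact}). We also show that $\rho_H$ is the minimax ratio, over monotone denoisers, of deterministic algorithms that use $H$ noise levels (Theorem~\ref{thm:oracle}).
\item[(iv)] \textbf{Landscape and continuous time.} For nonpositive rewards, barriers to local search change by at most the factor $\rho_H$ (Theorem~\ref{thm:land}). For bounded or Gaussian data, logarithmically many knots also approximate the early-stopped continuous problem (Theorem~\ref{thm:cont}).
\end{enumerate}

\paragraph{Preliminaries on flow matching and flow maps.}
The \emph{denoiser} of a field $b$ is $D_t(x)=x+(1-t)b_t(x)$. Let $Y\sim p$ and $Z\sim\mathcal N(0,I)$ be independent. The \emph{exact model} of $p$ minimizes the population flow matching loss for the linear interpolant. Its denoiser is $D_t(x)=\mathbb E[Y\mid tY+(1-t)Z=x]$. A flow map sends a state at one time to the uncontrolled state at a later time, and it can be distilled into a single network call \citep{boffi}. We count it as one call.

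\section{Problem Formulation}

\paragraph{Problem statement.}
Fix $N\ge3$ and put $n=N-1$ and $t_k=k/N$. The Euler step is $X_{k-1,k}(x)=x+b_{t_{k-1}}(x)/N$, and the discrete flow map $X_{j,k}$ is the composition of steps $j+1,\dots,k$. Following \citet{conic}, we write the discretization of \eqref{pc} over paths $\bx=(x_1,\dots,x_N)$:
\begin{equation}\tag{P-DP}\label{pd}
\min_{\bx:\,h(x_N)\le0} J(\bx)=\frac{\cE(\bx)}{2\lambda}-r(x_N),
\qquad
\cE(\bx)=N\sum_{k=1}^N\|x_k-X_{k-1,k}(x_{k-1})\|^2 .
\end{equation}
The functions $r$ and $h$ are arbitrary. Let $J^\star$ be the infimum, and let $E(y)=\min\{\cE(\bx):x_N=y\}$ be the least energy of the sample $y$. Approximation ratios for $J$ refer to $r\le0$. This covers pure constraint satisfaction, nonnegative losses, and rewards bounded above after a shift.

\begin{assumption}[Monotone denoisers]\label{ass}
For $0\le k\le n$, the map $D_{t_k}$ is continuous and satisfies $\langle D_{t_k}(x)-D_{t_k}(x'),x-x'\rangle\ge0$ for all $x,x'$.
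\end{assumption}

\paragraph{Rescaled path-space inference.}
For $0\le k\le n$ let $\sigma_k=1-t_k$, $s_k=t_k/\sigma_k$ and $z_k=x_k/\sigma_k$. Write $A_s(z)=D_t((1-t)z)$ for $s=t/(1-t)$. In these variables the first $n$ Euler steps are
\[
F_k(z)=z+(s_k-s_{k-1})A_{s_{k-1}}(z),\qquad 1\le k\le n,
\]
and the last step sends $z_n$ to $A_{s_n}(z_n)$. Define the \emph{impulses} $v_k=z_k-F_k(z_{k-1})$ for $k\le n$ and the \emph{final correction} $v_N=x_N-A_{s_n}(z_n)$. Then
\begin{equation}\label{energy}
\cE(\bx)=\sum_{k=1}^n\frac{\|v_k\|^2}{c_k}+N\|v_N\|^2,
\qquad c_k=\frac1{N\sigma_k^2}=\frac{N}{(N-k)^2}.
\end{equation}
We regard $c_k$ as the budget of step $k$ and put $C_k=c_1+\dots+c_k$, with $C_0=0$.

\begin{lemma}[Expansion]\label{lem:exp}
The exact model of every distribution with finite mean satisfies Assumption~\ref{ass}. Under Assumption~\ref{ass}, each $F_k$ is a homeomorphism of $\R^d$ with a $1$-Lipschitz inverse.
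\end{lemma}

Lemma~\ref{lem:exp} is classical, and we include a proof in Appendix~\ref{app:proofs} with all the others.

\section{Knot-based planning}

A \emph{schedule} is a nonzero vector $\omega\in[0,\infty)^n$, with cumulative sums $\Omega_k=\omega_1+\dots+\omega_k$ and $\Omega_0=0$. Define $\cE_\omega$ by replacing $c$ with $\omega$ in \eqref{energy}, using the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. The \emph{knots} $k_1<\dots<k_H$ are the indices with $\omega_k>0$. A \emph{plan} is a path with $\cE_\omega<\infty$. It is determined by its states at the knots and by $x_N$, and with $k_0=0$,
\[
\cE_\omega(\bx)=\sum_{i=1}^H\frac{\|x_{k_i}-X_{k_{i-1},k_i}(x_{k_{i-1}})\|^2}{\sigma_{k_i}^2\,\omega_{k_i}}+N\|x_N-X_{k_H,N}(x_{k_H})\|^2 .
\]
The reduced problem is
\begin{equation}\tag{KP}\label{kp}
\min_{x_{k_1},\dots,x_{k_H},\,x_N}\ J_\omega(\bx)=\frac{\cE_\omega(\bx)}{2\lambda}-r(x_N)\quad\text{s.t.}\quad h(x_N)\le0 .
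\end{equation}
Define $J_\omega^\star$ and $E_\omega(y)$ in the same way as $J^\star$ and $E(y)$.

Since $X_{0,k_1}(x_0)$ is a constant, one evaluation of \eqref{kp} takes $H$ calls. This is the same count as for the terminal-rollout subproblem RH-T of \citet{conic}. At step $j$, RH-T optimizes $x_{j+1},\dots,x_{j+H}$, evaluates $r$ and $h$ at $X_{j+H,N}(x_{j+H})$, and executes the first transition.

\paragraph{Where should the knots be placed?}
Call $\omega$ \emph{normalized} if $\max_k\Omega_k/C_k=1$, and in that case set
\[
\rho(\omega)=\max_{1\le k\le n}C_k/\Omega_k\in[1,\infty].
\]
For $1\le H\le n$ define
\begin{equation}\label{rhoH}
\rho_H=\min_{1=k_1<\dots<k_H<k_{H+1}=N}\ \ \max_{1\le i\le H}\ \frac{C_{k_{i+1}-1}}{C_{k_i}} .
\end{equation}
This number depends only on $N$ and $H$. The \emph{KnotFlow schedule} takes knots that attain \eqref{rhoH}, with weights $\omega_{k_i}=C_{k_i}-C_{k_{i-1}}$. Since $s_k\le C_k\le2s_k$, its knots are roughly uniform in the logarithm of the signal-to-noise ratio.

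\paragraph{Backward sweep.}
Let $\nu$ be another schedule, with cumulative sums $V_k$. Write $\omega\preceq\nu$ if $\Omega_k\le V_k$ for all $k$. In that case, for a plan $\bx$, define $T_{\omega\to\nu}\bx$ by keeping $x_N$, setting $z_n'=z_n$, and computing for $k=n,\dots,2$
\begin{equation}\label{sweep}
z'_{k-1}=F_k^{-1}\big((1-\theta_k)F_k(z_{k-1})+\theta_kz'_k\big),
\qquad
\theta_k=\frac{V_{k-1}-\Omega_{k-1}}{V_k-\Omega_{k-1}}\in[0,1].
\end{equation}
The sweep hands a fraction $\theta_k$ of the outstanding impulse to the previous step. Algorithm~\ref{alg} needs it only when the controls are wanted, because the sample is already a variable of \eqref{kp}.

\begin{algorithm}[h]
\caption{KnotFlow}\label{alg}
\begin{algorithmic}[1]
\Require Flow maps $X_{j,k}$, reward $r$, constraints $h$, noise $x_0$, number of knots $H$.
\State Choose knots attaining \eqref{rhoH} and set $\omega_{k_i}=C_{k_i}-C_{k_{i-1}}$.
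\State Find a feasible plan $\hat\bx$ for \eqref{kp} with any solver.
\State Optionally compute $\bx=T_{\omega\to c}\hat\bx$ and $u_{k-1}=N\big(x_k-X_{k-1,k}(x_{k-1})\big)$.
\State \Return the sample $\hat x_N$ and, if computed, the controls.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first bound the loss from using few knots and then show that the bound cannot be improved. The last two subsections treat local search and continuous time.

\subsection{Bounding the Suboptimality}

\begin{lemma}[Comparison of schedules]\label{lem:sweep}
Let Assumption~\ref{ass} hold, let $\omega\preceq\nu$, and let $\cE_\omega(\bx)<\infty$. Then $T_{\omega\to\nu}\bx$ has the same final sample as $\bx$, and
\[
\cE_\nu(T_{\omega\to\nu}\bx)\le\cE_\omega(\bx).
\]
For each $B<\infty$, the sweep is jointly continuous in $(\bx,\omega,\nu)$ on $\{\omega\preceq\nu,\ \cE_\omega(\bx)\le B\}$.
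\end{lemma}

\begin{lemma}[Size of $\rho_H$]\label{lem:rho}
The minimum of $\rho(\omega)$ over normalized schedules with at most $H$ knots equals $\rho_H$, and the KnotFlow schedule attains it. Moreover,
\[
\Big(\frac{N-1}{H}\Big)^{2/H}\le\rho_H\le\Big(\frac{C_n}{C_1}\Big)^{1/H}\le(\sqrt2N)^{2/H}.
\]
\end{lemma}

If $\omega$ is normalized and $\rho=\rho(\omega)<\infty$, then $\omega\preceq c\preceq\rho\omega$. We can therefore \emph{lift} plans to paths by $\mathsf L=T_{\omega\to c}$ and \emph{compress} paths to plans by $\mathsf C=T_{c\to\rho\omega}$.

\begin{theorem}[Few knots suffice]\label{thm:upper}
Let Assumption~\ref{ass} hold, and let $\omega$ be normalized with $\rho=\rho(\omega)<\infty$. Then, for all $x_0,y\in\R^d$,
\[
E(y)\le E_\omega(y)\le\rho\,E(y).
\]
Let $\hat\bx$ be a feasible plan with $J_\omega(\hat\bx)\le J_\omega^\star+\eta$. Then $\mathsf L\hat\bx$ is feasible for \eqref{pd}, and every feasible path $\bx$ satisfies
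\[
J(\mathsf L\hat\bx)\le J_\omega(\hat\bx)\le J(\bx)+(\rho-1)\frac{\cE(\bx)}{2\lambda}+\eta .
\]
In particular, if $r\le0$, Algorithm~\ref{alg} achieves $J(\mathsf L\hat\bx)\le\rho_HJ^\star+\eta$.
\end{theorem}

Hence $\lceil\log(2N^2)/\log(1+\varepsilon)\rceil$ knots, or $n$ if that is smaller, give the ratio $1+\varepsilon$. This count does not depend on the dimension, the data, the reward, the constraint or $\lambda$. The solver error $\eta$ passes to the full problem without amplification.

\begin{remark}[Learned models]\label{rem:learned}
Assumption~\ref{ass} is used only through Lemma~\ref{lem:exp}. Suppose instead that the Euler steps are continuous and that, for some positive numbers $\sigma_1,\dots,\sigma_n$,
\[
\|X_{k-1,k}(x)-X_{k-1,k}(x')\|\ge(\sigma_k/\sigma_{k-1})\|x-x'\|,\qquad 2\le k\le n .
\]
Rescale by these numbers and put $c_k=1/(N\sigma_k^2)$. Then Theorems~\ref{thm:upper} and~\ref{thm:land} remain true, with $\rho_H\le(C_n/C_1)^{1/H}$. If $\langle D_t(x)-D_t(x'),x-x'\rangle\ge-\frac12\|x-x'\|^2$, one can take $C_n/C_1\le4N^5$. If $b_t$ is any $L$-Lipschitz field and $N\ge2L$, one can take $C_n/C_1\le Ne^{4L}$, so $O((L+\log N)/\varepsilon)$ knots suffice for $0<\varepsilon\le1$.
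\end{remark}

\subsection{Matching Lower Bounds}

Throughout this subsection $r=0$. Fix $M>0$. An exact model and a constraint \emph{defeat $\omega$ at ratio $\rho$} if, for every $\|x_0\|\le M$, every minimizer of \eqref{kp} ends at a sample $y$ with
\begin{equation}\label{bad}
E(y)>\rho\,\min\{E(y'):h(y')\le0\}.
\end{equation}
The sample itself is then suboptimal, whatever control is used to reach it.

\begin{theorem}[Exact models]\label{thm:exact}
Let $M>0$.
\begin{enumerate}
\item[(a)] Let $\omega$ be normalized and $1<\rho<\rho(\omega)$. There are a nine-atom distribution on $\R^2$ and one linear inequality constraint that defeat $\omega$ at ratio $\rho$.
\item[(b)] Let $2H\le n$ and $1<\rho<(1+\rho_{2H})/2$. There are a finitely supported distribution on $\R^{n+2H}$ and one linear inequality constraint that simultaneously defeat, at ratio $\rho$, all normalized schedules with at most $H$ knots.
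\end{enumerate}
\end{theorem}

Since $M$ is arbitrary, the failure occurs for Gaussian $x_0$ with any prescribed probability below one. By part (a), $\rho(\omega)$ is the exact worst-case ratio of $\omega$, and $\rho_H$ is the best ratio of a schedule fixed in advance. With Lemma~\ref{lem:rho}, the least number of knots that guarantees a fixed ratio $\rho>1$ is
\[
(2+o(1))\,\frac{\log N}{\log\rho}\qquad(N\to\infty).
\]
By part (b), order $\varepsilon^{-1}\log N$ knots are needed for a fixed ratio $1+\varepsilon\le2$ even if the schedule may depend on the data, the constraint and the noise.

The next result places no restriction on the form of the algorithm. An \emph{$H$-level algorithm} knows $x_0$ and $h$ and must return a feasible sample. It may evaluate the maps $X_{j,k}$ and their derivatives any number of times. Over the whole run, however, it may use at most $H$ distinct indices other than $0$ and $N$, which it can choose adaptively. Steps 1 and 2 of Algorithm~\ref{alg} obey this restriction.

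\begin{theorem}[Arbitrary algorithms]\label{thm:oracle}
Let $H\le n$ and $1<\rho<\rho_H$. For every deterministic $H$-level algorithm, there are a linear model satisfying Assumption~\ref{ass} and a finite feasible set on which its output from $x_0=0$ satisfies \eqref{bad}. If $2H\le n$ and $1<\rho<\rho_{2H}$, the same holds for every randomized $H$-level algorithm, with probability at least $1/2$.
\end{theorem}

The models in Theorem~\ref{thm:oracle} have monotone denoisers, but we do not claim that they are exact models.

\begin{remark}[When is a contiguous window enough?]
The window schedule $\omega_k=c_k\mathbf 1\{k\le H\}$ has $\rho(\omega)=C_n/C_H\ge(N-1)(N-H)/H$. A normalized schedule with knots $1,1+\Delta,1+2\Delta,\dots$ has $\rho(\omega)\ge C_\Delta/C_1\ge\Delta$. Both need a number of knots linear in $N$ to reach a constant ratio. For $N=1000$ and $H=21$, the window has worst-case ratio above $46{,}000$, while KnotFlow has ratio below $2$.
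\end{remark}

Replanning does not repair the window, even for an affine flow.

\begin{proposition}[Closed-loop RH-T]\label{prop:rht}
Take the exact model of $\mathcal N(0,N^{-2})$ on $\R$, with $x_0=0$ and $r=0$. There is a half-line constraint for which RH-T, with $H\le N/4$ and exact subproblem solutions, spends at least $N^2/(2600H)$ times the optimal energy.
\end{proposition}

\subsection{Preservation of the Landscape}

In practice \eqref{kp} is solved by local search, so it matters whether removing variables creates new traps. Let $\mathcal P_a$ be the set of feasible paths with $J\le a$, and let $\widehat{\mathcal P}_a$ be the set of feasible plans with $J_\omega\le a$.

\begin{theorem}[Landscape]\label{thm:land}
Let Assumption~\ref{ass} hold, let $r\le0$, and let $\omega$ be normalized with $\rho=\rho(\omega)<\infty$. For every $a$, the maps $\mathsf L:\widehat{\mathcal P}_a\to\mathcal P_a$ and $\mathsf C:\mathcal P_a\to\widehat{\mathcal P}_{\rho a}$ are continuous. The compositions $\mathsf C\mathsf L:\widehat{\mathcal P}_a\to\widehat{\mathcal P}_{\rho a}$ and $\mathsf L\mathsf C:\mathcal P_a\to\mathcal P_{\rho a}$ are homotopic to the inclusions, through homotopies that keep the final sample fixed.
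\end{theorem}

For example, let $\hat\bx\in\widehat{\mathcal P}_a$, and suppose $\mathsf L\hat\bx$ can be moved continuously within $\mathcal P_a$ to a path of value $a'$. Then $\hat\bx$ can be moved within $\widehat{\mathcal P}_{\rho a}$ to a plan of value at most $\rho a'$: follow the homotopy to $\mathsf C\mathsf L\hat\bx$, and then follow the compressed curve. With $\rho=1+\varepsilon$, the reduction creates no new barrier of relative height above $\varepsilon$.

\subsection{Continuous Time}

Now stop \eqref{pc} at a time $T<1$, evaluate $r$ and $h$ at $x_T$, and put $S=T/(1-T)$. Let $E(y)$ be the infimum of $\int_0^T\|u_t\|^2dt$ subject to $x_T=y$. A plan adds impulses $v_i$ to $z=x/(1-t)$ at $H$ values $\tau_i\in[0,S]$ of $s=t/(1-t)$, and otherwise follows the ODE. Its cost is $\sum_i\|v_i\|^2/\omega_i$, and $E_\omega(y)$ is the least cost of a plan ending at $y$.

\begin{theorem}[Continuous time]\label{thm:cont}
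Let $RS\ge1$ and $0<\varepsilon\le1$. Consider the exact model of a distribution that is supported in a ball of radius $R$, or is Gaussian with covariance at most $R^2I$.
\begin{enumerate}
\item[(a)] Put $q=1+\varepsilon/2$ and $H=\lceil\log(2RS/\sqrt\varepsilon)/\log q\rceil$. Take $\tau_i=Sq^{i-H-1}$ and $\omega_i=\tau_i-\tau_{i-1}$ for $1\le i\le H$, with $\tau_0=0$. Then $E(y)\le E_\omega(y)\le(1+\varepsilon)E(y)$ for all $x_0$ and $y$.
\item[(b)] There is one Gaussian distribution in this class such that, for any $x_0$, any knots and weights with $E\le E_\omega\le\rho E$ must have $H\ge\log_2(RS)/(16\rho)$.
\end{enumerate}
\end{theorem}

Part (a) gives the objective bounds of Theorem~\ref{thm:upper} with $\rho=1+\varepsilon$. The Euler discretization bound of \citet{conic} has a constant exponential in the Lipschitz constant of $b_t$, which can be of order $R^2/(1-T)^3$. Given the flow map of the ODE, the number of control decisions needs to grow only logarithmically in $R$ and $1/(1-T)$.

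\section{Conclusion}

For models with monotone denoisers, the worst-case price of planning at $H$ noise levels is exactly $\rho_H$, which is roughly $N^{2/H}$. It is attained by spacing the knots geometrically in cumulative budget and reweighting them. Terminal rollout, as used in ConicFlow, lets a short subproblem see the true objective. Spreading the decision variables across noise levels is what yields a near-optimal guarantee at the same cost per evaluation. Our results concern approximation, and they do not give a polynomial-time global solver for \eqref{kp}. We report no experiments, and the ratios on trained models may be much smaller than the worst case.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Guidance via trajectory optimization.}
FlowGrad \citep{flowgrad} and OC-Flow \citep{ocflow} optimize controls over the whole trajectory. HardFlow \citep{hardflow} splits the constrained problem into single-step subproblems. MPC-Flow \citep{webber} is proved optimal when the whole remaining problem is solved, or when the exact value function serves as terminal cost. FMRG \citep{fmrg} matches the optimal feedback up to $O(\lambda^2)$. TOCFlow \citep{toc} expresses the energy through a metric that moves with the flow and bounds it using the spectrum of that metric. ConicFlow \citep{conic} is the closest work. We take from it the path-space problem and the use of flow maps to skip uncontrolled steps. We know of no earlier approximation ratio for \eqref{pd} that is uniform over data distributions, rewards and constraints.

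\paragraph{Sparse interventions.}
D-Flow \citep{dflow} changes only the initial noise. MintFlow \citep{mint} makes one minimal correction at a selected time. \citet{sparse} guide on a sparse set of steps and compare several spacings. These methods motivate the question of how many interventions are needed and where they should go.

\paragraph{Receding-horizon control on coarse grids.}
Problem \eqref{kp} has the structure of multiple shooting \citep{bock}. Move blocking \citep{cagienard} and exponentially coarsened grids \citep{shin} are standard ways to reduce the number of decisions. \citet{shin} justify such grids for linear programs by the decay of sensitivity in time. Our grid is justified by a one-sided expansion property, which gives a global bound for nonlinear, nonconvex problems.

\paragraph{Monotonicity and complexity.}
Monotonicity of the posterior mean follows from the second-order Tweedie formula \citep{efron}, and nonexpansiveness of resolvents goes back to \citet{minty}. Rescaling the sampler so that its drift has no linear part is familiar from DDIM \citep{ddim}. One-sided Hessian bounds have been used to prove Lipschitz estimates for heat-flow transport maps and their inverses \citep{km,ms}. The form of Theorem~\ref{thm:land} follows the interleavings of persistent homology \citep{chazal}. Computational hardness is known for related steering tasks \citep{gupta,moitra}. Our lower bounds are unconditional and count noise levels.

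\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:exp}}

In an exact model $A_0$ is constant. For $s>0$, $A_s(z)$ is the mean of the probability measure proportional to
\begin{equation}\label{post}
e^{s\langle y,z\rangle-s^2\|y\|^2/2}\,p(dy).
\end{equation}
The Gaussian factor justifies differentiation under the integral. It shows that $\nabla A_s(z)$ is $s$ times the covariance of this measure, so $A_s$ is smooth and monotone.

Under Assumption~\ref{ass}, $\langle F_k(z)-F_k(z'),z-z'\rangle\ge\|z-z'\|^2$, and hence $\|F_k(z)-F_k(z')\|\ge\|z-z'\|$. A continuous map of $\R^d$ with the latter property is injective and has closed range. Its range is also open, by invariance of domain. It is therefore onto, with a $1$-Lipschitz inverse. \qed

\subsection{Proof of Lemma~\ref{lem:sweep}}

\noindent\textbf{Step 1: Energy.}
Let $g_k=V_k-\Omega_k\ge0$ and
\[
\mu_k=V_k-\Omega_{k-1}=\omega_k+g_k=\nu_k+g_{k-1}.
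\]
Then $g_{k-1}=\theta_k\mu_k$ and $\nu_k=(1-\theta_k)\mu_k$, where $\theta_1=0$. Put $z_0'=z_0$, and define
\[
\delta_k=z_k'-z_k,\qquad q_k=z_k'-F_k(z_{k-1})=v_k+\delta_k .
\]
Thus $\delta_0=\delta_n=0$. By \eqref{sweep}, $F_k(z'_{k-1})=F_k(z_{k-1})+\theta_kq_k$ for $1\le k\le n$. The new impulse is therefore $v_k'=(1-\theta_k)q_k$, and Lemma~\ref{lem:exp} gives $\|\delta_{k-1}\|\le\theta_k\|q_k\|$. We claim that
\begin{equation}\label{tel}
\frac{\|v'_k\|^2}{\nu_k}+\frac{\|\delta_{k-1}\|^2}{g_{k-1}}
\le\frac{\|q_k\|^2}{\mu_k}
\le\frac{\|v_k\|^2}{\omega_k}+\frac{\|\delta_k\|^2}{g_k},
\end{equation}
with all terms finite.

Argue downward from $k=n$. The right side is finite by hypothesis and induction, and the second inequality is Cauchy--Schwarz. If $\mu_k=0$, finiteness forces $q_k=0$, so the left side vanishes. If $\mu_k>0$, the two terms on the left are at most $(1-\theta_k)\|q_k\|^2/\mu_k$ and $\theta_k\|q_k\|^2/\mu_k$. This proves \eqref{tel}.

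Summing over $k$ gives $\sum_{k\le n}\|v_k'\|^2/\nu_k\le\sum_{k\le n}\|v_k\|^2/\omega_k$. The final correction is unchanged, because $z_n$ and $x_N$ are unchanged.

\medskip\noindent\textbf{Step 2: Continuity.}
If $\cE_\omega(\bx)\le B$, then \eqref{tel} gives $\|q_k\|^2\le B\mu_k$. Suppose $z_k'$ is continuous in $(\bx,\omega,\nu)$, which holds for $k=n$. Then $q_k$ is continuous. The product $\theta_kq_k$ is continuous where $\mu_k>0$. It is also continuous where $\mu_k=0$, since $\|\theta_kq_k\|^2\le B\mu_k$. Hence $z'_{k-1}$ is continuous, and induction finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:rho}}

The number $\rho_H$ is the minimum, over partitions of $\{1,\dots,n\}$ into $H$ intervals $[a,b]$, of the largest ratio $C_b/C_a$. Splitting an interval cannot increase this ratio, so we may allow at most $H$ intervals.

Let $\omega$ be normalized with at most $H$ knots. If $\omega_1=0$, then $\rho(\omega)=\infty$. Otherwise the knots define a partition. On each of its intervals, $\Omega_b=\Omega_a\le C_a$, so $\rho(\omega)\ge C_b/C_a$. Thus $\rho(\omega)\ge\rho_H$. The KnotFlow schedule has $\Omega_k=C_{k_i}$ for $k_i\le k<k_{i+1}$, so it is normalized and attains equality.

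For the upper bound, cut $[C_1,C_n]$ into $H$ bins of equal endpoint ratio, and group the indices $k$ by the bin containing $C_k$. This gives $\rho_H\le(C_n/C_1)^{1/H}$. Moreover, $C_n/C_1=(N-1)^2\sum_{j\le n}j^{-2}\le2N^2$.

For the lower bound, note that $c_k/(s_k-s_{k-1})=1+1/(N-k)$ is increasing in $k$ and lies in $[1,2]$. Hence $s_k\le C_k\le2s_k$, and $C_k/s_k$ is nondecreasing. For optimal knots,
\[
\rho_H^H\ge\prod_{i=1}^H\frac{s_{k_{i+1}-1}}{s_{k_i}}
=(N-1)^2\prod_{i=2}^H\Big(1+\frac1{k_i-1}\Big)^{-1}\Big(1+\frac1{N-k_i}\Big)^{-1}
\ge\frac{(N-1)^2}{H^2}.
\]
The last step holds because a product of $H-1$ factors $1+1/j$, with distinct positive integers $j$, is at most $H$. \qed

\medskip
We record one consequence for later use. If $1\le\rho<\rho_m$, there are indices
\begin{equation}\label{chain}
1=a_1<\dots<a_{m+1}\le n\qquad\text{with}\qquad C_{a_{i+1}}>\rho\,C_{a_i}.
\end{equation}
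Choose each $a_{i+1}$ as small as possible. If this process stopped earlier, it would give a partition into at most $m$ intervals of ratio at most $\rho$, contradicting $\rho<\rho_m$.

\subsection{Proof of Theorem~\ref{thm:upper} and Remark~\ref{rem:learned}}

Since $\rho\ge1$, we have $\cE_\omega\le\rho\,\cE_{\rho\omega}$. Lemma~\ref{lem:sweep} therefore gives
\begin{equation}\label{LC}
\cE(\mathsf L\hat\bx)\le\cE_\omega(\hat\bx),\qquad \cE_\omega(\mathsf C\bx)\le\rho\,\cE(\bx).
\end{equation}
Both maps keep the final sample, and hence the reward and feasibility. This proves $E\le E_\omega\le\rho E$. For a feasible path $\bx$,
\[
J(\mathsf L\hat\bx)\le J_\omega(\hat\bx)\le J_\omega(\mathsf C\bx)+\eta\le J(\bx)+(\rho-1)\frac{\cE(\bx)}{2\lambda}+\eta .
\]
If $r\le0$, then $\cE(\bx)/(2\lambda)\le J(\bx)$. Take the infimum over $\bx$ and apply Lemma~\ref{lem:rho}. \qed

\medskip
In the setting of Remark~\ref{rem:learned}, put $\sigma_0=1$ and $F_k(z)=X_{k-1,k}(\sigma_{k-1}z)/\sigma_k$. These maps do not decrease distances for $2\le k\le n$, which is all that the sweep uses. The binning argument for $\rho_H$ is unchanged. If the $\sigma_k$ are nonincreasing, then $C_n/C_1\le N(\sigma_1/\sigma_n)^2$.

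In the first example, take $\sigma_k/\sigma_{k-1}=(j-\frac32)/j$ with $j=N-k+1$. Then
\[
\frac{\sigma_n}{\sigma_1}\ge\frac14\prod_{j=3}^{N-1}\frac{j-2}{j}\ge\frac1{2N^2}.
\]
In the second, take $\sigma_k/\sigma_{k-1}=1-L/N\ge e^{-2L/N}$.

\subsection{Proof of Theorem~\ref{thm:exact}}

\noindent\textbf{Proof strategy.}
We construct a scalar model with a rare mode that can be reached cheaply only by crossing a threshold at one prescribed step $\kappa$. Reaching it costs an amount proportional to $1/\Omega_\kappa$. A product of such models then forces a schedule to rank the available modes incorrectly.

\begin{lemma}[Gate]\label{lem:gate}
Fix $N$, $\kappa\in\{1,\dots,n\}$ and $\gamma,M,B>0$. There are three-atom distributions $p_K$ on $\R$ whose exact models have the following properties as $K\to\infty$, uniformly over $|x_0|\le M$ and schedules $\omega\preceq c$.
\begin{enumerate}
\item[(i)] Every path with $\cE_\omega\le BK$ has $x_N\le K+O(\sqrt K)$. If it also has $x_N\ge K^{2/3}$, then $\Omega_\kappa>0$ and $\cE_\omega\ge(1-o(1))\gamma^2K/\Omega_\kappa$.
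\item[(ii)] The uncontrolled path has $x_N\ge0$. If $\Omega_\kappa>0$, some path has $x_N\ge K-2$ and $\cE_\omega\le(1+o(1))\gamma^2K/\Omega_\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Construction.}
Start with atoms at $0$ and $K$ whose masses are in the ratio $1:e^{-s_\kappa^2K^2/2}$. By \eqref{post}, the denoiser of this distribution at step $k\ge1$ is
\[
\frac{K}{1+e^{-s_kK(z-\xi_k)}},\qquad
\xi_k=\frac{s_k^2+s_\kappa^2}{2s_k}K=s_\kappa K+\frac{(s_k-s_\kappa)^2}{2s_k}K .
\]
Thus $\xi_\kappa=s_\kappa K$. There is also $\alpha=\alpha(N)>0$ such that
\begin{equation}\label{thr}
\xi_k\ge(s_\kappa+\alpha)K\quad(k\ne\kappa),\qquad \xi_k\le(s_k-\alpha)K\quad(k>\kappa).
\end{equation}

Let $\bar y=(s_\kappa K-\gamma\sqrt K)/s_1$. The mean $\bar y_0$ of the two-atom law tends to $0$, so $\bar y>\bar y_0$ for large $K$. Mix in a third atom at $L>\bar y$ with mass $(\bar y-\bar y_0)/(L-\bar y_0)$. The new mean is $\bar y$, and so
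\[
F_1(z_0)=x_0+s_\kappa K-\gamma\sqrt K .
\]
For fixed $K$ and $k\ge1$, the quantity $Le^{s_kLz-s_k^2L^2/2}$ tends to $0$ as $L\to\infty$, uniformly on $|z|\le K^2$. Choose $L$ so large that the third atom changes each of these denoisers by at most $1$ on that interval. For large $K$, $1\le k\le n$ and $|z|\le K^2$, we then have $0\le A_{s_k}(z)\le K+1$ and
\begin{equation}\label{onoff}
z\le\xi_k-1\ \Rightarrow\ A_{s_k}(z)\le2,\qquad
z\ge\xi_k+1\ \Rightarrow\ |A_{s_k}(z)-K|\le2 .
\end{equation}

\textbf{Step 2: Paths with small impulses.}
Consider a path whose impulses and final correction are all $O(\sqrt K)$. By induction $z_k=O(K)$ for all $k$, so the preceding bounds apply and $x_N\le K+O(\sqrt K)$. If $z_j\le\xi_j-1$ for all $1\le j<k$, then
\begin{equation}\label{track}
z_k=s_\kappa K-\gamma\sqrt K+\sum_{j\le k}v_j+O(1)=s_\kappa K+O(\sqrt K).
\end{equation}
By \eqref{thr}, this is at most $\xi_k-1$ whenever $k\ne\kappa$. Hence \eqref{track} holds for all $k\le\kappa$. If also $z_\kappa\le\xi_\kappa-1$, the induction continues to step $n$ and gives $x_N=O(\sqrt K)$.

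\textbf{Step 3: Proof of (i).}
Since $\omega_k\le C_n$, a path with $\cE_\omega\le BK$ is covered by Step 2. If $x_N\ge K^{2/3}$, then $z_\kappa>\xi_\kappa-1$, and \eqref{track} gives $\sum_{j\le\kappa}v_j\ge\gamma\sqrt K-O(1)$. This forces $\Omega_\kappa>0$, and Cauchy--Schwarz gives the energy bound.

\textbf{Step 4: Proof of (ii).}
The uncontrolled sample is a posterior mean of nonnegative atoms, so it is nonnegative. Now take $v_j=(\gamma\sqrt K+M+1)\omega_j/\Omega_\kappa$ for $j\le\kappa$, and no later control. The cost is $(\gamma\sqrt K+M+1)^2/\Omega_\kappa$. The denoisers are nonnegative, so $z_\kappa\ge\xi_\kappa+1$. By \eqref{track}, $z_\kappa=s_\kappa K+O(1)$. Induction with \eqref{thr} and \eqref{onoff} now gives $z_k=s_kK+O(1)$ and $|A_{s_k}(z_k)-K|\le2$ for every $k\ge\kappa$. In particular $x_N\ge K-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Step 1: A product of gates.}
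Fix finite numbers $1<\rho<\tilde\rho<\rho'$, a list $\mathcal G$ of $m$ steps, and a list $\mathcal D$ of steps. Take a product of gates with a common $K$ and with $B=\rho'$. It has one \emph{good} coordinate for each $\kappa\in\mathcal G$, with $\gamma^2=C_\kappa/m$. It has one \emph{decoy} coordinate for each $\kappa\in\mathcal D$, with $\gamma^2=\tilde\rho\,C_\kappa$. The exact model acts coordinatewise, and energies add. Impose
\[
\frac1m\sum_{\ell\ \mathrm{good}}y_\ell+\sum_{\ell\ \mathrm{decoy}}y_\ell\ \ge\ \Big(1-\frac1{2m}\Big)K .
\]
We claim that, for large $K$, this instance defeats at ratio $\rho$ every normalized $\omega$ such that
\begin{equation}\label{cond}
\Omega_\kappa=C_\kappa\ \text{ for some }\kappa\in\mathcal D,\qquad
\frac1m\sum_{\kappa\in\mathcal G}\frac{C_\kappa}{\Omega_\kappa}\ge\rho' .
\end{equation}

Call coordinate $\ell$ \emph{open} if $y_\ell\ge K^{2/3}$. Lemma~\ref{lem:gate}(ii) with $\omega=c$, applied to all good coordinates, gives a feasible path of true energy at most $(1+o(1))K$. Applied instead with $\omega$ to a decoy with $\Omega_\kappa=C_\kappa$, it gives a feasible plan with $\cE_\omega\le(\tilde\rho+o(1))K$.

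Let $y$ be the sample of a minimizer of \eqref{kp}. Minimizers exist, because the cost is continuous and coercive in the impulses and the constraint is closed. The minimizer costs at most $(\tilde\rho+o(1))K<BK$, so Lemma~\ref{lem:gate}(i) applies to each of its coordinates. If all good coordinates were open, it would cost at least $(1-o(1))\rho'K$ by \eqref{cond}, which is too much. If some good coordinate and all decoys were not open, the left side of the constraint would be at most $(1-1/m+o(1))K$, which is infeasible. Hence some decoy is open. Lemma~\ref{lem:gate}(i) with $\omega=c$ then gives $E(y)\ge(\tilde\rho-o(1))K$. All estimates are uniform in $\omega$ and $x_0$, so the claim follows.

\textbf{Step 2: Part (a).}
Choose $\rho'<\rho(\omega)$. Take one good coordinate, at a step maximizing $C_\kappa/\Omega_\kappa$, and one decoy, at a step with $\Omega_\kappa=C_\kappa$. Then \eqref{cond} holds.

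\textbf{Step 3: Part (b).}
Choose $\rho'<(1+\rho_{2H})/2$. By \eqref{chain} there are $a_1<\dots<a_{2H+1}$ with $C_{a_{i+1}}>(2\rho'-1)C_{a_i}$. Take $\mathcal G=\{a_2,\dots,a_{2H+1}\}$ and $\mathcal D=\{1,\dots,n\}$.

Every normalized schedule satisfies the first condition in \eqref{cond}. If it has at most $H$ knots, then at least $H$ of the $2H$ intervals $(a_i,a_{i+1}]$ contain no knot. For each of these, $\Omega_{a_{i+1}}=\Omega_{a_i}\le C_{a_i}$, so $C_{a_{i+1}}/\Omega_{a_{i+1}}\ge2\rho'-1$. The other ratios are at least $1$, so the average is at least $\rho'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Let $m=H$ in the deterministic case and $m=2H$ in the randomized case. Take the indices \eqref{chain} and add $a_0=0$. The $m+1$ intervals $I_i=(a_i,a_{i+1}]$, $0\le i\le m$, are disjoint, and each satisfies $C_{a_{i+1}}>\rho\,C_{a_i}$.

\medskip\noindent\textbf{Step 1: Scalar models.}
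Write $F_N=A_{s_n}$ for the last step. For $\kappa\in\{0,\dots,n\}$ and $\Lambda>1$, let $F_{\kappa+1}$ be multiplication by $\Lambda$, and let every other $F_k$, $1\le k\le N$, be the identity. The corresponding denoisers are nonnegative multiples of the identity, so Assumption~\ref{ass} holds. From $x_0=0$ we have $x_N=\Lambda\sum_{k\le\kappa}v_k+\sum_{k>\kappa}v_k$. Therefore
\[
E(y)=y^2/G_\kappa,\qquad G_\kappa=\Lambda^2C_\kappa+C_n-C_\kappa+1/N .
\]
Fix $\Lambda$ so large that $G_{a_{i+1}}>\rho\,G_{a_i}$ for all $i$. The map $X_{j,k}$ contains the factor $\Lambda$ exactly when $j\le\kappa<k$. The models with $\kappa=a_i$ and $\kappa=a_{i+1}$ thus have the same $X_{j,k}$ unless $j$ or $k$ lies in $I_i$.

\medskip\noindent\textbf{Step 2: Hiding one coordinate.}
Take $d=2(m+1)$ coordinates, two of each type $i\in\{0,\dots,m\}$, and let $i(\ell)$ be the type of coordinate $\ell$. In the reference model, coordinate $\ell$ has $\kappa=a_{i(\ell)}$. Model $\ell$ differs only in that this one coordinate has $\kappa=a_{i(\ell)+1}$. The feasible set consists of the $d$ points $y^\ell=G_{a_{i(\ell)}}^{1/2}e_\ell$, where $e_\ell$ is the $\ell$th unit vector. In model $\ell$ we have $E(y^\ell)<1/\rho$, while every other feasible point has energy $1$.

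Fix the randomness of the algorithm and run it on the reference model. Its indices meet at most $H$ of the intervals, and it returns one point. For all but at most $2H+1$ values of $\ell$, the run on model $\ell$ is therefore identical and returns a point other than $y^\ell$. For these $\ell$, \eqref{bad} holds.

When $m=H$, at least one such $\ell$ exists. When $m=2H$, at least $2H+1=d/2$ exist. Averaging over the randomness then gives one model on which \eqref{bad} holds with probability at least $1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:rht}}

Here $A_s(z)=sz/(N^2+s^2)$. Let $\phi_k$ be the product of the slopes of $F_{k+1},\dots,F_n$. Then
\[
1\le\phi_k\le\exp\Big(\sum_{j<n}(s_{j+1}-s_j)s_j/N^2\Big)\le e^{1/2}.
\]
We have $x_N=g\sum_{k\le n}\phi_kv_k+v_N$, where $g=s_n/(N^2+s_n^2)$. Impose $x_N\ge g$. The single impulse $v_n=1$ is feasible, so the optimal energy is at most $1/c_n=1/N$.

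Put $\tilde c_k=\phi_k^2c_k$ and $W_j=\sum_{k=j+1}^{j+H}\tilde c_k$. Let $\Delta_j=1-\sum_{k\le j}\phi_kv_k$ be the deficit before step $j$ of RH-T. Consider $0\le j\le H/(2e)$, so that $j+H\le N/2$. By Cauchy--Schwarz, the subproblem distributes the deficit over its window in proportion to $\tilde c_k$. The executed transition thus removes the fraction $\tilde c_{j+1}/W_j$ of the deficit and uses energy $\Delta_j^2\tilde c_{j+1}/W_j^2$.

Since $c_k$ is increasing, this fraction is at most $\min\{1,e/H\}$. Hence $\Delta_j\ge1-ej/H\ge1/2$. Also $1/N\le\tilde c_k\le4e/N$ on these windows, so each such step uses energy at least $N/(64e^2H^2)$. There are at least $H/(2e)$ such steps. The ratio to the optimum is therefore at least $N^2/(128e^3H)\ge N^2/(2600H)$. \qed

\subsection{Proof of Theorem~\ref{thm:land}}

Because $r\le0$, the energies are at most $2\lambda a$ on $\mathcal P_a$ and $\widehat{\mathcal P}_a$. The inclusions of images follow from \eqref{LC}, and continuity follows from Lemma~\ref{lem:sweep}.

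Let $\alpha,\beta$ be schedules with $\alpha\preceq\beta\preceq\rho\alpha$. For $\zeta\in[0,1]$ put $\beta_\zeta=(1-\zeta)\alpha+\zeta\beta$ and $\rho_\zeta=1-\zeta+\zeta\rho$. Then $\alpha\preceq\beta_\zeta\preceq\rho_\zeta\alpha$, so we may define
\[
\mathsf H_\zeta=T_{\beta_\zeta\to\rho_\zeta\alpha}\circ T_{\alpha\to\beta_\zeta}.
\]
By Lemma~\ref{lem:sweep}, $\mathsf H_\zeta\bx$ is jointly continuous in $(\zeta,\bx)$ on sets of bounded $\cE_\alpha$, and it has the same final sample as $\bx$. It also satisfies
\[
\cE_\alpha(\mathsf H_\zeta\bx)\le\rho\,\cE_{\rho_\zeta\alpha}(\mathsf H_\zeta\bx)\le\rho\,\cE_\alpha(\bx).
\]
Since $r\le0$, the objective grows by at most the factor $\rho$. At $\zeta=0$ all $\theta_k$ vanish, so $\mathsf H_0$ is the identity.

For $(\alpha,\beta)=(\omega,c)$ we get $\mathsf H_1=\mathsf C\mathsf L$. For $(\alpha,\beta)=(c,\rho\omega)$ we get $\mathsf H_1=T_{\rho\omega\to\rho c}\circ\mathsf C=\mathsf L\mathsf C$, because scaling both schedules does not change $\theta_k$. \qed

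\subsection{Proof of Theorem~\ref{thm:cont}}

Put $w=(1-t)u$. Since $ds/dt=(1-t)^{-2}$, the controlled dynamics and the energy become
\[
\frac{dz}{ds}=A_s(z)+w_s,\qquad \int_0^T\|u_t\|^2dt=\int_0^S\|w_s\|^2ds .
\]
The measure \eqref{post} has covariance at most $R^2I$, so the eigenvalues of $\nabla A_s$ lie in $[0,sR^2]$. Let $\Phi_{s,\tau}$ be the uncontrolled flow from time $s$ to time $\tau$. Gr\"onwall's inequality gives $\|\nabla\Phi_{s,\tau}\|\le1$ for $s\ge\tau$, and $\|\nabla\Phi_{s,\tau}\|\le e^{R^2\tau^2/2}$ for $s\le\tau$. Along a controlled path,
\begin{equation}\label{comove}
\frac{d}{ds}\Phi_{s,\tau}(z_s)=\nabla\Phi_{s,\tau}(z_s)\,w_s\qquad\text{for almost every }s .
\end{equation}

\medskip\noindent\textbf{Step 1: Lifting a plan.}
Let $\bar z_i$ be the state of the plan just before its impulse at $\tau_i$. On $[\tau_{i-1},\tau_i]$ set
\[
z_s=\Phi_{\tau_i,s}\Big(\bar z_i+\frac{s-\tau_{i-1}}{\omega_i}\,v_i\Big),
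\]
and use no control after $\tau_H$. The pieces join into a path with the same endpoint as the plan. On the $i$th piece its control is $\nabla\Phi_{\tau_i,s}\,v_i/\omega_i$, which has norm at most $\|v_i\|/\omega_i$. That piece has energy at most $\|v_i\|^2/\omega_i$. Hence $E\le E_\omega$.

\medskip\noindent\textbf{Step 2: Compressing a path.}
Put $\tau_{H+1}=S$. Given a controlled path, let $\mathcal A_i=\int_{\tau_i}^{\tau_{i+1}}\|w_s\|^2ds$. Choose the plan whose state just after the $i$th impulse is $\Phi_{\tau_{i+1},\tau_i}(z_{\tau_{i+1}})$. It reaches $z_{\tau_{i+1}}$ at time $\tau_{i+1}$, and in particular it has the same endpoint.

For $i\ge2$, \eqref{comove} gives $\|v_i\|\le\int_{\tau_i}^{\tau_{i+1}}\|w_s\|\,ds$. Therefore
\[
\frac{\|v_i\|^2}{\omega_i}\le\frac{\tau_{i+1}-\tau_i}{\tau_i-\tau_{i-1}}\,\mathcal A_i=q\,\mathcal A_i .
\]
For $i=1$, it gives $\|v_1\|\le e^{R^2\tau_1^2/2}\int_0^{\tau_1}\|w_s\|\,ds+\int_{\tau_1}^{\tau_2}\|w_s\|\,ds$. By Cauchy--Schwarz,
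\[
\frac{\|v_1\|^2}{\omega_1}\le\big(e^{R^2\tau_1^2}+q-1\big)(\mathcal A_0+\mathcal A_1).
\]
Our choice of $H$ gives $R^2\tau_1^2\le\varepsilon/4$, and $e^{\varepsilon/4}\le1+\varepsilon/2$. Summing over $i$ proves $E_\omega\le(1+\varepsilon)E$, which completes part (a).

\medskip\noindent\textbf{Step 3: Part (b).}
Take independent centered Gaussian coordinates with standard deviations $\beta_j=2^j/S$ for $0\le j<m$, where $m=\lfloor\log_2(RS)\rfloor+1$. In a coordinate with standard deviation $\beta$, the uncontrolled flow conserves $z/\sqrt{1+\beta^2s^2}$. Changing this quantity by one has least energy $\beta/\arctan(\beta S)$. Its least planned cost is $\beta/\sum_if_i(\beta)$, where $f_i(\beta)=\omega_i\beta/(1+\beta^2\tau_i^2)$. Since $\beta_jS\ge1$, the inequalities $E\le E_\omega\le\rho E$ imply
\[
\frac{\pi}{4\rho}\le\sum_{i=1}^Hf_i(\beta_j)\le\frac\pi2\qquad\text{for every }j .
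\]
The function $f_i(\beta)$ lies between one half of $\omega_i\min\{\beta,1/(\beta\tau_i^2)\}$ and that quantity itself. Summing two geometric series gives $\sum_jf_i(\beta_j)\le8\max_jf_i(\beta_j)\le4\pi$. Hence $m\pi/(4\rho)\le4\pi H$, and $H\ge m/(16\rho)\ge\log_2(RS)/(16\rho)$. \qed

\end{document}
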